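# The Sharp Cost of Unknown Variance in One-Bit Mean Estimation for General Location–Scale Families

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mean estimation in a location–scale family with unknown variance, when each of $n$ users holds one sample and sends one bit, or more generally $b$ bits, to a server. Kumar and Vatedka studied a constant-factor gap between adaptive and non-adaptive protocols for symmetric log-concave densities. We show that the gap is unbounded for every base density with a finite Fisher information matrix, and we find its exact first-order growth. If the standard deviation $\sigma$ ranges over $[1,R]$, the optimal worst-case asymptotic value of $n\,\mathrm{MSE}/\sigma^2$ for non-adaptive protocols is $(1+o(1))\ln R/K_b(f)$, where $K_b(f)$ is given by a variational formula. Allowing $k$ bits of feedback divides the leading term by exactly $2^k$. Neither symmetry nor log-concavity is needed. The main tool is an inequality that extends the integrated de Bruijn identity, up to a universal constant, from Gaussian noise to every noise with finite Fisher information.

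## 1 Introduction

In sensor networks and federated learning, a device can often send only a few bits about its observation. A basic design question is whether the server should be able to talk back. A non-adaptive protocol fixes all quantizers in advance, whereas an adaptive protocol tunes later quantizers using earlier messages.

For one-bit mean estimation, Kipnis and Duchi (2022) showed that two rounds suffice to match the efficiency of the sample median. Kumar and Vatedka (2026) extended this to unknown variance. Their main theorem is a lower bound of $0.1034\,\sigma^2/T(f)$ on the asymptotic value of $n$ times the mean squared error (MSE) of non-adaptive protocols. Here $T(f)$ is a functional of a symmetric, strictly log-concave base density $f$. They conjectured that non-adaptive protocols are strictly suboptimal for every symmetric log-concave $f$ with polynomially bounded $\ln(1/f)$.

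That bound is derived with $\sigma$ held fixed. It therefore does not use the fact that the same quantizers must serve every possible $\sigma$. This paper determines what that requirement costs.

### 1.1 Contributions

We show that a quantizer has a finite total amount of Fisher information to distribute over all scales of the noise. For Gaussian noise this follows from the heat equation. A general density satisfies no such equation, and our main technical contribution is a proof that needs only finite Fisher information.

We deduce a constraint on the risk of every non-adaptive protocol, similar in form to Kraft's inequality for prefix codes. We also construct protocols that meet this constraint up to a factor $1+\varepsilon$. This gives the sharp minimax asymptotics for every regular family, including skewed ones, and the sharp tradeoff with the number of feedback bits. In particular, it proves the conjecture above when the worst case is taken over both unknown parameters.

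## 2 Problem Setup and Summary of Results

### 2.1 Problem Setup

**Definition 2.1.** A density $f$ on $\mathbb R$ is *regular* if it has zero mean and unit variance, is locally absolutely continuous, and satisfies $\int_{f>0}(1+z^2)f'(z)^2/f(z)\,dz<\infty$.

This class contains all densities in the lower bound of Kumar and Vatedka, as well as many skewed, multimodal and compactly supported ones. We assume that $f$ is regular unless stated otherwise. Let $Z$ have density $f$ and distribution function $F$. The location score, scale score and location information are
$$\psi=-f'/f,\qquad \chi(z)=z\psi(z)-1,\qquad J(f)=\mathbb E\psi(Z)^2 .$$
Both scores have mean zero.

User $i$ observes $X_i=\mu+\sigma Z_i$, where the $Z_i$ are independent copies of $Z$. The density $f$ is known, and $(\mu,\sigma)$ is not. An *encoder* is a measurable map $q$ from $\mathbb R$ to probability vectors on $\{1,\dots,2^b\}$. The user sends $Y_i=y$ with probability $q_y(X_i)$.

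A *protocol* specifies, for each $n$, the encoders and an estimate $\hat\mu$ computed from $Y_1,\dots,Y_n$. It uses *$k$ bits of feedback* if each user has a fixed list of $2^k$ encoders, and the earlier messages determine which one is applied. It is *non-adaptive* if $k=0$. Our lower bounds allow shared randomness, and our protocols do not use it.

We measure performance by
$$r(\mu,\sigma)=\limsup_{n\to\infty}\frac{n\,\mathbb E(\hat\mu-\mu)^2}{\sigma^2},\qquad r(\sigma)=\sup_{\mu\in\mathbb R}r(\mu,\sigma).$$
Let $V_{b,k}(R)$ be the infimum of $\sup_{1\le\sigma\le R}r(\sigma)$ over protocols with $b$-bit messages and $k$ bits of feedback.

#### 2.1.1 Notation

We write $\langle g\rangle$ for the average of a periodic function over one period, and $\mathrm{Ent}(g)=\langle g\ln g\rangle-\langle g\rangle\ln\langle g\rangle$. We set $0/0=0$ and $\hat f(\xi)=\mathbb Ee^{i\xi Z}$.

For an encoder $q$, let $u_y(\mu,\sigma)=\mathbb Eq_y(\mu+\sigma Z)$. Since $f'$ and $(zf)'$ are integrable, $u_y$ is continuously differentiable, and
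$$\sigma\partial_\mu u_y=\mathbb E[\psi(Z)q_y(\mu+\sigma Z)],\qquad \sigma\partial_\sigma u_y=\mathbb E[\chi(Z)q_y(\mu+\sigma Z)].$$
For $\lambda\in\mathbb R$, put $\mathcal D_\lambda=\sigma(\partial_\mu+\lambda\partial_\sigma)$ and $\psi_\lambda=\psi+\lambda\chi$. The Fisher information of one message in the direction $\mathcal D_\lambda$ is
$$I_q^\lambda(\mu,\sigma)=\sum_y\frac{(\mathcal D_\lambda u_y)^2}{u_y}=\mathbb E\big[\mathbb E[\psi_\lambda(Z)\mid Y]^2\big]\le \mathbb E\psi_\lambda(Z)^2 .$$
Our results are expressed through
$$\mathcal K^\lambda(q)=\int_0^\infty\langle I_q^\lambda(\cdot,\sigma)\rangle\frac{d\sigma}{\sigma},\qquad K_b^\lambda=\sup_{q\text{ periodic}}\mathcal K^\lambda(q),\qquad K_b=K_b(f)=\inf_{\lambda}K_b^\lambda. \tag{1}$$
Dilating $q$ does not change $\mathcal K^\lambda(q)$, so the period may be taken to be one. The infimum over $\lambda$ accounts for the nuisance parameter.

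### 2.2 Summary of Results

Every non-adaptive protocol satisfies (Theorems 3.4 and 3.7)
$$\int_0^\infty\frac{d\sigma}{\sigma\,r(\sigma)}\le K_b(f)\le128\,J(f)\,b\ln2 .$$
Hence $r(\sigma)$ is always unbounded. Conversely, the budget $K_b(f)$ can be distributed over the scales in any sufficiently slowly varying way (Theorem 3.3).

For every $\varepsilon>0$, $R>1$ and $k\ge0$, Theorems 4.1 and 4.2 give
$$\boxed{\ \frac{\ln R}{2^kK_b(f)}\ \le\ V_{b,k}(R)\ \le\ (1+\varepsilon)\frac{\ln R}{2^kK_b(f)}+C(f,b,\varepsilon).\ } \tag{2}$$
Theorem 3.7 shows that $K_b(f)$ is of order $b$. For the logistic density it determines $K_b(f)$ within a factor $7/6$.

### 2.3 Related Work

The closest works are Kumar and Vatedka (2026), discussed above, and Cai and Wei (2022). Cai and Wei showed that, for Gaussian samples with unknown variance, non-interactive protocols need extra communication to reach the centralized rate. The overhead is logarithmic in the range of scales, so the logarithmic phenomenon in the Gaussian model is due to them. We treat a fixed message length and a general density, and we identify the leading constant.

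Miao (2026) and Lau and Scarlett (2026) proved that interaction is unnecessary for order-optimal one-bit estimation over moment classes. Their queries are designed using a known scale parameter, so there is no conflict with (2). As in those works and in Cai and Wei (2024), our decoder uses a coarse estimate to interpret messages that were fixed in advance. Periodic encoders appear in Cai and Wei (2024), and our final correction is a classical one-step estimator (van der Vaart, 1998, Section 5.7).

Barnes, Han and Özgür (2020) derived lower bounds from the Fisher information of quantized samples. Barnes and Özgür (2021) bounded it by mutual information, at a single parameter value and for sub-Gaussian scores. We need a bound on its integral over all scales.

De Bruijn's identity (Stam, 1959) has non-Gaussian versions at infinitesimal noise level (Rioul, 2011) and for noise governed by suitable differential equations (Toranzo et al., 2016). We are not aware of an earlier version of Theorem 3.6. Its proof uses the known relation between weighted Haar sums and entropy (Fefferman, Kenig and Pipher, 1991; Buckley, 1993; Beznosova and Reznikov, 2012), and the decomposition underlying slice sampling (Neal, 2003).

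## 3 Non-Adaptive Protocols

Sections 3.2 and 3.3 use the fact that $0<K_b\le K_b^0<\infty$. This is established independently in Section 3.4.

### 3.1 A Coarse Protocol

Fix $z_1<z_2$ with $f(z_1),f(z_2)>0$, and let $\eta=n^{-0.3}$. Assign $\lceil n^{0.65}\rceil$ users to each threshold $x\in\eta\mathbb Z\cap[-\ln n,\ln n]$. Each of them reports whether $X_i\le x$. This takes $n_0=o(n)$ users.

Let $\hat x_j$ be the smallest threshold whose empirical frequency is at least $F(z_j)$. Define $(\tilde\mu,\tilde\sigma)$ by $\tilde\mu+\tilde\sigma z_j=\hat x_j$ for $j=1,2$. If this fails to give $\tilde\sigma>0$, use $(0,1)$.

**Lemma 3.1.** For fixed $(\mu,\sigma)$, we have $|\tilde\mu-\mu|+|\ln(\tilde\sigma/\sigma)|=O(\eta)$ outside an event of probability $O(n^{-4})$.

See Appendix D for the proof.

### 3.2 A Multi-Scale Periodic Protocol

A *design* is a finite list of encoders $q^l$ of period one, with positive weights $\omega_l$ summing to one. A *test function* for the design is a family $h=(h_y^l(x,t))$ of smooth functions that have period one in $x$ and vanish for large $|t|$. Define
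$$\alpha_h(t)=\sum_{l,y}\omega_l\langle h_y^l\,\sigma\partial_\mu u_y^l\rangle,\qquad \gamma_h(t)=\sum_{l,y}\omega_l\langle h_y^l\,\sigma\partial_\sigma u_y^l\rangle,\qquad \beta_h(t)=\sum_{l,y}\omega_l\langle (h_y^l)^2u_y^l\rangle .$$
Here $h^l_y$ is evaluated at $(x,t)$, the other factors at $(\mu,\sigma)=(x,e^t)$, and the average is over $x$. A bar will denote the integral over $t\in\mathbb R$.

**Lemma 3.2.** For every $\varepsilon>0$ there are a design and test functions $h,h^*$ with
$$\bar\gamma_h=0,\qquad\bar\gamma_{h^*}=1,\qquad 2\bar\alpha_h-\bar\beta_h>K_b/(1+\varepsilon).$$

The proof is in Appendix D. Fix such a design, a small $\delta>0$, and a positive probability density $p$ on $\mathbb R$ such that $\ln p$ is $\delta$-Lipschitz. Put $\pi_j=\int_{j\delta}^{(j+1)\delta}p$ for $j\in\mathbb Z$.

**Encoding.** The first $n_0$ users run the coarse protocol. Of the other $n'=n-n_0$ users, $N_{l,j}=\lfloor\omega_l\pi_jn'\rfloor$ form group $(l,j)$, and the rest are ignored. The members of this group use the encoders
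$$x\mapsto q^l(e^{-j\delta}x+\theta),\qquad\theta\in\{0,1/N_{l,j},\dots,1-1/N_{l,j}\}.$$

**Decoding.** The server sets $\tilde t=\ln\tilde\sigma$ and $H=h+\rho h^*$, where $\rho$ solves
$$\sum_j\pi_j\gamma_H(\tilde t-j\delta)=0. \tag{3}$$
This choice removes the first-order effect of the error in $\tilde\sigma$. Writing $(l_i,j_i,\theta_i)$ for the group and phase of user $i$, the server computes
$$U=\frac1{n'}\sum_iH^{l_i}_{Y_i}(e^{-j_i\delta}\tilde\mu+\theta_i,\ \tilde t-j_i\delta),\qquad a=\sum_j\pi_j\alpha_H(\tilde t-j\delta).$$
It also forms the function
$$\Psi(m,t)=\sum_{l,j,y}\omega_l\pi_j\int_0^1u_y^l(e^{-j\delta}m+\theta,e^{t-j\delta})\,H_y^l(e^{-j\delta}\tilde\mu+\theta,\tilde t-j\delta)\,d\theta .$$
The output $\hat\mu$ is the projection onto $[-n,n]$ of
$$\tilde\mu+\tilde\sigma\,\big(U-\Psi(\tilde\mu,\tilde t)\big)/a. \tag{4}$$

**Theorem 3.3.** For every $\varepsilon>0$ there is $\delta=\delta(f,b,\varepsilon)>0$ such that, for every $p$ as above, this non-adaptive protocol is well defined for large $n$ and satisfies
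$$r(\sigma)\le\frac{1+\varepsilon}{K_b\,p(\ln\sigma)}\qquad\text{for all }\sigma>0 .$$

See Appendix A for the proof.

### 3.3 Lower Bound for Non-Adaptive Protocols

**Theorem 3.4.** Every non-adaptive protocol satisfies
$$\int_0^\infty\frac{d\sigma}{\sigma\,r(\sigma)}\le K_b. \tag{5}$$
If $\psi(Z)$ and $\chi(Z)$ have a finite moment of some order greater than two, then bounded means already force the same cost. Namely, uniformly over protocols,
$$\sup_{|\mu|\le R,\ 1\le\sigma\le R}r(\mu,\sigma)\ge(1-o(1))\frac{\ln R}{K_b}\qquad(R\to\infty). \tag{6}$$

The following lemma, proved in Appendix D, reduces arbitrary encoders to periodic ones.

**Lemma 3.5.** Fix $\lambda$. There is a nondecreasing function $\Delta$, with $\Delta(s)\to0$ as $s\to0$, such that for every encoder $q$ and all $\Lambda,\sigma>0$,
$$\frac1{2\Lambda}\int_{-\Lambda}^\Lambda I_q^\lambda(\mu,\sigma)\,d\mu\le\langle I^\lambda_{q^\Lambda}(\cdot,\sigma)\rangle+\Delta(\sigma/\Lambda).$$
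Here $q^\Lambda$ is the periodic extension of $q$ from $[-\Lambda,\Lambda)$. Under the extra moment condition, $\int_0^1\Delta(s)\,ds/s<\infty$.

*Proof of Theorem 3.4.* We integrate by parts as in the van Trees inequality (Gill and Levit, 1995). We also truncate the error, since $r$ is only a pointwise limit.

Fix $\lambda$ with $K_b^\lambda<\infty$. Equip $\Omega=[-\Lambda,\Lambda]\times[\sigma_1,\sigma_2]$ with the measure $dm=d\mu\,d\sigma/(2\Lambda\sigma)$. Let $I_n=n^{-1}\sum_iI^\lambda_{q_i}$, where $q_i$ is the encoder of user $i$, and average this over any shared randomness. Lemma 3.5 gives
$$\int_\Omega I_n\,dm\le K':=K_b^\lambda+\int_{\sigma_1}^{\sigma_2}\Delta(\sigma/\Lambda)\frac{d\sigma}\sigma. \tag{7}$$

Let $P$ be the probability of the transcript given the shared randomness. It is nonnegative and continuously differentiable in $(\mu,\sigma)$, so its gradient vanishes wherever $P=0$. By independence, the normalized score $S=n^{-1/2}\mathcal D_\lambda\ln P$ satisfies $\mathbb ES^2=I_n$.

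Put $D=\sqrt n(\hat\mu-\mu)/\sigma$, and let $\tau$ be the projection onto $[-B,B]$. Define $G_n=\mathbb E\tau(D)$ and $r_n=\mathbb E\tau(D)^2$. Since $\mathcal D_\lambda D=-\sqrt n-\lambda D$, we have, in the sense of distributions,
$$n^{-1/2}\mathcal D_\lambda G_n=-\mathbb P(|D|<B)-\lambda n^{-1/2}\,\mathbb E[D\mathbf 1_{|D|<B}]+\mathbb E[\tau(D)S]. \tag{8}$$
The right side is bounded uniformly in $n$. The left side tends to zero as a distribution, because $|G_n|\le B$. Smooth compactly supported functions are dense in $L^1$, so the integral of (8) against any fixed integrable function on $\Omega$ tends to zero.

Apply this to $w=1/(r(\mu,\sigma)+\zeta)$, where $\zeta>0$. We have $\mathbb P(|D|<B)\ge1-r_n/B^2$ and $\mathbb E[\tau(D)S]\le\sqrt{r_nI_n}$. Cauchy–Schwarz and (7) then give
$$\int w\,(1-r_n/B^2)\,dm\le\Big(K'\int w^2r_n\,dm\Big)^{1/2}+o(1).$$
The functions $wr_n$ are uniformly bounded, and $\limsup_nwr_n\le1$ pointwise. By the reverse Fatou lemma,
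$$\int w\,dm-\frac{m(\Omega)}{B^2}\le\Big(K'\int w\,dm\Big)^{1/2}.$$
Letting $B\to\infty$ and then $\zeta\to0$, we obtain
$$\int_\Omega\frac{dm}{r(\mu,\sigma)}\le K'. \tag{9}$$

For (5), use $r(\mu,\sigma)\le r(\sigma)$ and let $\Lambda\to\infty$. Then let $\sigma_1\to0$ and $\sigma_2\to\infty$, and take the infimum over $\lambda$. The function $r(\sigma)$ is Lebesgue measurable because its strict superlevel sets are projections of Borel sets.

For (6), take $\Lambda=R$, $\sigma_1=1$ and $\sigma_2=R/\ln R$ in (9). Then $m(\Omega)=(1-o(1))\ln R$ and $K'=K_b^\lambda+o(1)$. Again take the infimum over $\lambda$. ∎

For example, no non-adaptive protocol has $r(e^t)=O(|t|\ln|t|)$ as $|t|\to\infty$. On the other hand, $r(e^t)=O(|t|\ln^2|t|)$ is attainable. To see this, use $p(t)\propto(c+|t|)^{-1}\ln^{-2}(c+|t|)$ with large $c$ in Theorem 3.3.

### 3.4 Bounds on the Information Budget

The lower bound is useful only if $K_b$ is finite. This follows from the next theorem, which needs no moment or shape assumption.

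**Theorem 3.6 (de Bruijn inequality for general noise).** Let $f$ be any locally absolutely continuous density with $J(f)<\infty$. Let $g\ge0$ be bounded, measurable and periodic, and put $u(x,\sigma)=\mathbb Eg(x+\sigma Z)$. Then
$$\int_0^\infty\Big\langle\frac{(\sigma\partial_xu)^2}{u}\Big\rangle\frac{d\sigma}\sigma\le128\,J(f)\,\mathrm{Ent}(g). \tag{10}$$

See Appendix B for the proof. To state the resulting bounds, define
$$\kappa_b(f)=\frac{K_b(f)}{b\ln2},\qquad c(f)=\min_\lambda\int_{\mathbb R}|\xi|\,\big|\mathbb E[(1+\lambda Z)e^{i\xi Z}]\big|^2d\xi .$$

**Theorem 3.7.** For every regular $f$ and every $b\ge1$, the following hold.

1. $K_b\le K_b^0\le128\,J(f)\,b\ln2$.
2. If $f$ is a mixture of centered Gaussian densities, then $\kappa_b(f)\le\int_0^\infty\xi\hat f(\xi)\,d\xi$.
3. $\kappa_b(f)\ge c(f)>0$. For symmetric $f$, $c(f)=\int|\xi|\hat f(\xi)^2d\xi\ge1/2$.

See Appendix C for the proof.

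## 4 Adaptive Protocols

### 4.1 A Two-Round Protocol with Limited Feedback

Split $[0,\ln R]$ into $2^k$ closed intervals of equal length.

**First round.** The first $n_0$ users run the coarse protocol. The server broadcasts the index of an interval $Q$ closest to $\ln\tilde\sigma$.

**Second round.** The other users run the whole protocol of Section 3.2 with
$$p(t)=\frac{e^{-\delta\,\mathrm{dist}(t,Q)}}{2^{-k}\ln R+2/\delta}.$$

**Theorem 4.1.** With $\delta$ as in Theorem 3.3, this protocol satisfies
$$r(\sigma)\le(1+\varepsilon)\,\frac{2^{-k}\ln R+2/\delta}{K_b}\qquad\text{for }1\le\sigma\le R.$$

*Proof.* Fix $(\mu,\sigma)$. For large $n$, the selected interval contains $\ln\sigma$ outside the exceptional event of Lemma 3.1. That event contributes $O(n^{-2})$ to the MSE, since $|\hat\mu|\le n$. At most two intervals contain $\ln\sigma$, and the second round uses $n-o(n)$ fresh samples. Applying Theorem 3.3 conditionally on $Q$ finishes the proof. ∎

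The same proof applies to a partition of $\mathbb R$ into unit intervals. With unrestricted feedback, two rounds therefore keep $r(\sigma)$ bounded on all of $(0,\infty)$.

### 4.2 Lower Bound for Adaptive Protocols

**Theorem 4.2.** For protocols with $k$ bits of feedback and any number of rounds, Theorem 3.4 holds with $2^kK_b$ in place of $K_b$. In particular, $V_{b,k}(R)\ge\ln R/(2^kK_b)$.

*Proof.* Let $q_{i,1},\dots,q_{i,2^k}$ be the list of user $i$. The score $\mathcal D_\lambda\ln P$ is a sum of martingale differences. The conditional variance of the $i$th term is the information of the selected encoder, which is at most $\sum_lI^\lambda_{q_{i,l}}$. Hence
$$\mathbb ES^2\le I_n:=n^{-1}\sum_{i,l}I^\lambda_{q_{i,l}},$$
and (7) holds with $2^kK'$ on the right. The rest of the proof is unchanged. ∎

This completes the proof of (2). For fixed $f$ and $b$, the risk stays bounded as $R\to\infty$ if and only if $k\ge\log_2\ln R-O(1)$. Without feedback, it requires $b=\Omega(\ln R)$ bits from every user.

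### 4.3 Suboptimality of Non-Adaptive Protocols

By (2), $V_{1,0}(R)\ge\log_2R/\kappa_1(f)$, with asymptotic equality. The table lists the bounds from Theorem 3.7. It also lists the normalized asymptotic variance $1/(4f(0)^2)$ of the two-round protocol of Kumar and Vatedka (2026, Theorem 4.1). Here $G$ is Catalan's constant.

| Density | $\hat f(\xi)$ | Lower bound on $\kappa_b$ | Upper bound on $\kappa_b$ | $1/(4f(0)^2)$ |
|---|---|---|---|---|
| Logistic | $\sqrt3\xi/\sinh(\sqrt3\xi)$ | $\zeta(3)\approx1.202$ | $\frac76\zeta(3)\approx1.402$ | $12/\pi^2$ |
| Hyperbolic secant | $1/\cosh\xi$ | $2\ln2\approx1.386$ | $2G\approx1.832$ | $1$ |
| Gaussian | $e^{-\xi^2/2}$ | $1$ | $1$ | $\pi/2$ |
| Laplace | $1/(1+\xi^2/2)$ | $2$ | $256$ | $1/2$ |

The first two densities are Gaussian mixtures because their characteristic functions are products of factors $(1+c\xi^2)^{-1}$ with $c>0$. In the first three rows, the non-adaptive lower bound exceeds the adaptive benchmark for every $R\ge4$.

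The mixture bound is infinite for the Laplace density. It does not apply to skewed densities, or to generalized Gaussian densities with shape parameter above two. All these cases rely on Theorem 3.6.

**Remark 4.3.** For any constant $C$, inequality (5) shows that $r(\sigma)>C$ outside a set of values of $\ln\sigma$ of measure at most $CK_b$. It does not bound the risk at one prescribed $\sigma$, to which a protocol could be tuned.

**Remark 4.4.** We do not use the numerical values of $T(f)$ reported by Kumar and Vatedka. Their Theorem B.1, applied to a threshold at $\mu$, requires $T(f)\ge2f(0)^2$. The two-point argument can therefore give at most $0.0517/f(0)^2$, which is below the adaptive benchmark. Our separation comes from averaging over the parameters.

## 5 Conclusion and Future Work

For every regular location–scale family, non-adaptive protocols pay a factor logarithmic in the range of the unknown scale. The leading constant is $1/K_b(f)$, and each feedback bit halves it.

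We have not evaluated (1) in closed form for a non-Gaussian density, and we have not optimized the constant 128. Our results let $n\to\infty$ before $R\to\infty$. The joint limit and the multivariate problem for general densities are natural next questions.

## Appendix A: Proof of Theorem 3.3

**Choice of $\delta$.** If $|t-j\delta|\le L$, then $|\ln(\pi_j/(\delta p(t)))|\le\delta(L+\delta)$. Hence, for every continuous compactly supported $\varphi$,
$$\frac1{p(t)}\sum_j\pi_j\varphi(t-j\delta)\longrightarrow\int\varphi\qquad(\delta\to0),$$
uniformly in $t$ and $p$.

Apply this to $\gamma_h$ and $\gamma_{h^*}$. For small $\delta$, equation (3) has a unique solution $\rho$, and $\rho\to0$ uniformly.

Next put $v=\sum_j\pi_j\beta_H(\tilde t-j\delta)$. The functions $\alpha_H$ and $\beta_H$ are polynomials in $\rho$ with fixed continuous, compactly supported coefficients. Thus $a/p(\tilde t)\to\bar\alpha_h>0$ and $v/p(\tilde t)\to\bar\beta_h$ uniformly. Since $\bar\beta_h/\bar\alpha_h^2\le1/(2\bar\alpha_h-\bar\beta_h)$, Lemma 3.2 lets us fix $\delta$ so that, for all $p$ and $\tilde t$,
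$$|\rho|\le1,\qquad a\ge\tfrac12\bar\alpha_h\,p(\tilde t),\qquad\frac v{a^2}\le\frac{1+\varepsilon}{K_b\,p(\tilde t)}. \tag{11}$$

Now fix $(\mu,\sigma)$ and put $t=\ln\sigma$. Condition on a coarse estimate that satisfies the bound in Lemma 3.1. Only a fixed finite set of groups can then contribute to $U$. The constants below are uniform over such coarse estimates.

**Bias.** The integrands in $\Psi$ are Lipschitz in $\theta$, and $N_{l,j}/n'=\omega_l\pi_j+O(1/n)$. Therefore $\mathbb EU=\Psi(\mu,t)+O(1/n)$.

By periodicity, each integral in $\Psi(m,t)$ equals
$$\int_0^1q_y^l(x)\,\mathbb E\,H_y^l\big(x+e^{-j\delta}(\tilde\mu-m-e^tZ),\ \tilde t-j\delta\big)\,dx .$$
As $H$ is smooth and $\mathbb EZ^2<\infty$, the second derivatives of $\Psi$ are locally bounded.

At $(\tilde\mu,\tilde t)$, the definition of $\Psi$ gives $\partial_m\Psi=a/\tilde\sigma$, and (3) gives $\partial_t\Psi=0$. Taylor's theorem yields
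$$\mathbb EU-\Psi(\tilde\mu,\tilde t)=a(\mu-\tilde\mu)/\tilde\sigma+O(\eta^2).$$
The squared bias of (4) is thus $O(\eta^4)=o(1/n)$.

**Variance.** Bound the variance of each independent summand of $U$ by its second moment. The same Riemann sum approximation bounds $n'\operatorname{Var}U$, up to $O(1/n)$, by the expression for $\Psi(\mu,t)$ with $H^2$ in place of $H$. That expression equals $v+O(\eta)$. By (11) and the continuity of $p$, the variance of (4) is at most
$$\frac{\sigma^2}n\Big(\frac{1+\varepsilon}{K_b\,p(t)}+o(1)\Big).$$

Projection onto $[-n,n]$ does not increase the error once $n\ge|\mu|$. The exceptional event of Lemma 3.1 contributes $O(n^{-2})$ to the MSE. ∎

## Appendix B: Proof of Theorem 3.6

We first control local Fourier coefficients of $g$ by entropy increments. We then prove the inequality for uniform noise with an arbitrary mean-zero function in place of the score. Finally, we decompose $f$ into such pieces.

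### Step 1: Entropy increments

For an interval $Q$, put $m(Q)=\int_Qg$. Define
$$Q_{x,s}=[x,x+s],\quad g_s(x)=\frac{m(Q_{x,s})}s,\quad\mathcal E(s)=\langle g_s\ln g_s\rangle,\quad d(s)=\mathcal E(s/2)-\mathcal E(s).$$
Let $\mathcal P_j(Q)$ be the partition of $Q$ into $2^j$ equal intervals, and let
$$D_j(Q)=\sum_{Q'\in\mathcal P_j(Q)}m(Q')\ln\frac{2^jm(Q')}{m(Q)} .$$
This is $m(Q)$ times a relative entropy, so it is nonnegative. Averaging over $x$ gives
$$\langle D_j(Q_{x,s})\rangle=s\big(\mathcal E(2^{-j}s)-\mathcal E(s)\big). \tag{12}$$
In particular, $d\ge0$.

By Jensen's inequality, $\langle g\rangle\ln\langle g\rangle\le\mathcal E(s)\le\langle g\ln g\rangle$. Also,
$$\int_{s_1}^{s_2}d(s)\frac{ds}s=\int_{s_1/2}^{s_1}\mathcal E(s)\frac{ds}s-\int_{s_2/2}^{s_2}\mathcal E(s)\frac{ds}s .$$
Consequently,
$$\int_0^\infty d(s)\frac{ds}s\le\ln2\cdot\mathrm{Ent}(g). \tag{13}$$

If $A$ is a union of members of $\mathcal P_j(Q)$, Pinsker's inequality gives
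$$D_j(Q)\ge2m(Q)\Big(\frac{m(A)}{m(Q)}-\frac{|A|}{|Q|}\Big)^2. \tag{14}$$
For the two halves $Q_\pm$ of $Q$, this reads $|m(Q_+)-m(Q_-)|\le\sqrt{2m(Q)D_1(Q)}$.

### Step 2: Local Fourier coefficients

For $k\in\mathbb Z$, define
$$c_k(Q)=\Big|\int_Qg(t)e^{2\pi ikt/|Q|}dt\Big|,\qquad e(s)=\frac1s\Big\langle\frac{c_1(Q_{x,s})^2}{m(Q_{x,s})}\Big\rangle .$$

The function $e^{2\pi it/|Q|}$ has mean zero on $Q$, and its Haar series on $Q$ converges uniformly. For $Q'\in\mathcal P_j(Q)$, the coefficient of $\mathbf 1_{Q'_+}-\mathbf 1_{Q'_-}$ is half the difference of its means on $Q'_\pm$. This coefficient has modulus
$$a_j=\frac{\sin^2\vartheta_j}{\vartheta_j},\qquad\vartheta_j=\pi2^{-j-1}.$$
We have $a_0=a_1=2/\pi$ and $a_j\le\vartheta_j$. Hence $a_*=\sum_{j\ge0}a_j\le4/\pi+\pi/4$, and $a_*^2<4.24$.

By (14) and Cauchy–Schwarz,
$$c_1(Q)\le\sum_ja_j\Big(2m(Q)\sum_{Q'\in\mathcal P_j(Q)}D_1(Q')\Big)^{1/2}.$$
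A second application of Cauchy–Schwarz gives
$$\frac{c_1(Q)^2}{m(Q)}\le2a_*\sum_ja_j\sum_{Q'\in\mathcal P_j(Q)}D_1(Q').$$
By (12), $e(s)\le2a_*\sum_ja_j\,d(2^{-j}s)$. Then (13) gives
$$\int_0^\infty e(s)\frac{ds}s\le2a_*^2\ln2\cdot\mathrm{Ent}(g). \tag{15}$$

For $k\ne0$, split $Q$ into $|k|$ equal intervals $Q'$. Then $c_k(Q)\le\sum_{Q'}c_1(Q')$, so $c_k(Q)^2/m(Q)\le\sum_{Q'}c_1(Q')^2/m(Q')$. Averaging yields
$$\Big\langle\frac{c_k(Q_{x,s})^2}{m(Q_{x,s})}\Big\rangle\le s\,e(s/|k|). \tag{16}$$

### Step 3: Uniform noise

Let $w\in L^2(0,1)$ be real with $\int_0^1w=0$, and put
$$A_s(x)=\int_0^1w(z)g(x+sz)\,dz,\qquad N_s(x)=\frac{A_s(x)^2}{g_s(x)} .$$
We claim that
$$\int_0^\infty\langle N_s\rangle\frac{ds}s\le128\,\|w\|_2^2\,\mathrm{Ent}(g). \tag{17}$$

Assume $\|w\|_2=1$ and extend $w$ by zero to $[0,2]$. The numbers $p_k=\frac12|\int_0^1w(z)e^{i\pi kz}dz|^2$ sum to one by Parseval's identity, and $p_0=0$.

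Fix $x$ and $s$, and let $Q=Q_{x,2s}$. We bound $\int_0^1N_s(x+s\theta)\,d\theta$. This integral vanishes if $m(Q)=0$, so assume $m(Q)>0$.

*Case 1: every subinterval of $Q$ of length $s$ has mass at least $m(Q)/8$.* For $0\le\theta\le1$, $A_s(x+s\theta)$ equals the circular correlation of $w$ with $g(x+s\,\cdot)|_{[0,2)}$ on $\mathbb R/2\mathbb Z$. Parseval's identity on this circle gives
$$\int_0^1A_s(x+s\theta)^2d\theta\le s^{-2}\sum_kp_kc_k(Q)^2 .$$
Since $g_s(x+s\theta)\ge m(Q)/(8s)$,
$$\int_0^1N_s(x+s\theta)\,d\theta\le\frac8s\sum_{k\ne0}p_k\frac{c_k(Q)^2}{m(Q)} .$$

*Case 2: some subinterval of length $s$ has mass less than $m(Q)/8$.* That subinterval contains three members of $\mathcal P_3(Q)$. Applying (14) to their union gives $D_3(Q)\ge2m(Q)(\frac38-\frac18)^2=m(Q)/8$. Cauchy–Schwarz gives $N_s(x')\le\int_0^1w(z)^2g(x'+sz)\,dz$ for every $x'$. Therefore
$$\int_0^1N_s(x+s\theta)\,d\theta\le\frac{m(Q)}s\le\frac8sD_3(Q).$$

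The sum of the two bounds is valid in both cases. Averaging it over $x$, and using (12) and (16), we get
$$\langle N_s\rangle\le16\sum_{k\ne0}p_k\,e(2s/|k|)+16\big(d(2s)+d(s)+d(s/2)\big).$$
Integrate against $ds/s$ and use (13) and (15). The resulting constant is $16(2a_*^2+3)\ln2<128$, which proves (17).

### Step 4: Slicing the density

Since $\int|f'|\le\sqrt{J(f)}$, the density $f$ is continuous and vanishes at infinity. Let $(Z,T)$ be uniform on $\{(z,t):0<t<f(z)\}$. Let $(z_0,z_0+\ell)$ be the component of the bounded open set $\{f>T\}$ that contains $Z$. Given $T$ and this component, $Z$ is uniform on the component.

Define the random function $w(z)=\psi(z_0+\ell z)$ on $(0,1)$. The function $\ln f$ is absolutely continuous on the closed component and equals $\ln T$ at both endpoints. Hence $\int_0^1w=0$. Moreover, $\mathbb E\|w\|_2^2=J(f)$.

With $A_s$ defined from this $w$,
$$u(x,\sigma)=\mathbb E\,g_{\sigma\ell}(x+\sigma z_0),\qquad\sigma\partial_xu(x,\sigma)=\mathbb E\,A_{\sigma\ell}(x+\sigma z_0).$$
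Since $A_s=0$ wherever $g_s=0$, Cauchy–Schwarz gives
$$\frac{(\sigma\partial_xu)^2}{u}\le\mathbb E\,N_{\sigma\ell}(x+\sigma z_0).$$
Averaging over $x$ removes the shift $\sigma z_0$. Integrating against $d\sigma/\sigma$ removes the factor $\ell$. Tonelli's theorem and (17) now give (10). ∎

## Appendix C: Proof of Theorem 3.7

Write $M=2^b$.

**Part 1.** Apply Theorem 3.6 to each $q_y$, and use
$$\sum_y\mathrm{Ent}(q_y)\le-\sum_y\langle q_y\rangle\ln\langle q_y\rangle\le\ln M .$$

**Part 2.** Let $N$ be standard Gaussian and $u^G(x,\sigma)=\mathbb Eg(x+\sigma N)$, where $\langle g\rangle>0$. The heat equation gives de Bruijn's identity
$$-\frac d{d\sigma}\langle u^G\ln u^G\rangle=\sigma\Big\langle\frac{(\partial_xu^G)^2}{u^G}\Big\rangle .$$
By Jensen's inequality, the left side of (10) is therefore at most $\mathrm{Ent}(g)$ for Gaussian noise.

Now let $Z=\sqrt S\,N$ with $S$ independent of $N$. Then $\int_0^\infty\xi\hat f(\xi)\,d\xi=\mathbb E[1/S]$, which we may assume finite. We have $u(x,\sigma)=\mathbb Eu^G(x,\sigma\sqrt S)$, so Cauchy–Schwarz gives
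$$\frac{(\partial_xu)^2}u(x,\sigma)\le\mathbb E\Big[\frac{(\partial_xu^G)^2}{u^G}(x,\sigma\sqrt S)\Big].$$
Averaging over $x$ and integrating against $\sigma\,d\sigma$ bounds the left side of (10) by $\mathbb E[1/S]\,\mathrm{Ent}(g)$. Conclude as in Part 1.

**Part 3.** Put
$$m_\lambda(\xi)=\mathbb E[\psi_\lambda(Z)e^{i\xi Z}]=i\xi\,\mathbb E[(1+\lambda Z)e^{i\xi Z}],\qquad c^\lambda=2\int_0^\infty|m_\lambda(\xi)|^2\frac{d\xi}\xi .$$
We have $m_\lambda(\xi)\sim i\xi$ near zero. Also $\psi_\lambda f\in L^2(\mathbb R)$, because $f$ is bounded. Hence $0<c^\lambda<\infty$. As $c^\lambda$ is a polynomial of degree at most two in $\lambda$, it attains a positive minimum, which is $c(f)$.

For symmetric $f$, $\hat f$ is real and $\mathbb E[Ze^{i\xi Z}]$ is imaginary, so the minimum is at $\lambda=0$. The inequality $|\hat f(\xi)|^2\ge1-\xi^2$ then gives $c(f)\ge1/2$.

It remains to prove $K_b^\lambda\ge c^\lambda\ln M$ whenever $K_b^\lambda<\infty$. We add small oscillations at widely separated frequencies, a standard way to simulate a martingale (see Bourgain, 1983).

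Fix $\varepsilon\in(0,1)$. Let $q$ be a continuous encoder of period one with strictly positive coordinates. Define
$$\phi_y=\frac\varepsilon M\,q_y\Big(y-\sum_{y'}y'q_{y'}\Big),\qquad q^{N}_y(x)=q_y(x)+\phi_y(x)\cos(2\pi Nx),\quad N\in\mathbb N .$$
Since $\sum_y\phi_y=0$ and $|\phi_y|\le\varepsilon q_y$, the map $q^N$ is an encoder of the same kind. Put
$$W(q)=\sum_y\langle\phi_y^2/q_y\rangle,\qquad\mathcal H(q)=-\sum_y\langle q_y\ln q_y\rangle .$$
We claim that
$$\liminf_{N}\mathcal K^\lambda(q^N)\ge\mathcal K^\lambda(q)+\frac{c^\lambda W(q)}{4(1+\varepsilon)},\qquad\liminf_N\mathcal H(q^N)\ge\mathcal H(q)-\frac{W(q)}{4(1-\varepsilon)}. \tag{18}$$

For the first inequality, split the integral in (1) at $\sigma=N^{-1/2}$. At fixed $(x,\sigma)$, the Riemann–Lebesgue lemma gives $u_y^N\to u_y$ and $\mathcal D_\lambda u_y^N\to\mathcal D_\lambda u_y$. By Fatou's lemma, the larger scales contribute at least $\mathcal K^\lambda(q)$ in the limit.

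At $\sigma=s/N$ with $s$ fixed, uniform continuity and $\mathbb E\psi_\lambda(Z)=0$ give, uniformly in $x$,
$$u_y^N\le(1+\varepsilon)q_y(x)+o(1),\qquad\mathcal D_\lambda u_y^N=\phi_y(x)\operatorname{Re}\big(e^{2\pi iNx}m_\lambda(2\pi s)\big)+o(1).$$
Hence
$$\liminf_N\langle I^\lambda_{q^N}(\cdot,s/N)\rangle\ge\frac{W(q)\,|m_\lambda(2\pi s)|^2}{2(1+\varepsilon)} .$$
Fatou's lemma with respect to $ds/s$ on $(0,\sqrt N)$ gives the remaining term.

For the second inequality, Taylor's theorem gives
$$q_y^N\ln q_y^N\le q_y\ln q_y+(1+\ln q_y)\phi_y\cos(2\pi Nx)+\frac{\phi_y^2\cos^2(2\pi Nx)}{2(1-\varepsilon)q_y}.$$
Averaging and applying the Riemann–Lebesgue lemma completes the proof of (18).

Start from the constant encoder $q^{(0)}_y=1/M$ and iterate. At step $j\ge0$, choose $N$ so that both bounds in (18) hold up to $\varepsilon2^{-j-1}$. Writing $W_j=W(q^{(j)})$, we obtain
$$K_b^\lambda\ge\frac{c^\lambda}{4(1+\varepsilon)}\sum_jW_j-\varepsilon. \tag{19}$$
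In particular, $W_j\to0$.

Now $W(q)$ is $\varepsilon^2/M^2$ times the average variance of the label $y$ under $q(x)$. This variance vanishes only at the vertices of the simplex, where the entropy also vanishes. By compactness, for every $\zeta>0$ the entropy is at most $\zeta$ plus a constant times the variance. Hence $\mathcal H(q^{(j)})\to0$.

Since $\mathcal H(q^{(0)})=\ln M$, the second bound in (18) gives $\sum_jW_j\ge4(1-\varepsilon)(\ln M-\varepsilon)$. Substitute this into (19) and let $\varepsilon\to0$. ∎

## Appendix D: Proofs of Lemmas 3.1, 3.2 and 3.5

### D.1 Proof of Lemma 3.1

By Hoeffding's inequality and a union bound, all empirical frequencies are within $\eta$ of their means, except with probability $O(ne^{-2n^{0.05}})$. The density is bounded below near $z_j$. Hence, for a suitable $C$ and all large $n$, on this event:

- thresholds below $\mu+\sigma z_j-C\eta$ have frequency less than $F(z_j)$;
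- thresholds above $\mu+\sigma z_j+C\eta$ have frequency at least $F(z_j)$.

The grid has spacing $\eta$ and eventually covers both points. Thus $\hat x_j=\mu+\sigma z_j+O(\eta)$, and solving the two linear equations proves the lemma. ∎

### D.2 Proof of Lemma 3.2

Let $\mathcal C\subset\mathbb R^2$ consist of the points $(\bar\gamma_h,\,2\bar\alpha_h-\bar\beta_h)$ over all designs and test functions. Merging designs shows that $\mathcal C$ is convex.

For a design with one encoder $q$,
$$2\bar\alpha_h+2\lambda\bar\gamma_h-\bar\beta_h=\sum_y\int\langle2h_y\mathcal D_\lambda u_y-h_y^2u_y\rangle\,dt .$$
The integrand is maximized by $h_y=\mathcal D_\lambda u_y/u_y$. On each bounded range of $t$, this function lies in $L^2(u_y\,dx\,dt)$ and can be approximated by test functions. The supremum over $h$ is therefore $\mathcal K^\lambda(q)$. General designs give weighted averages of these values, so
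$$\sup_{(s,v)\in\mathcal C}(v+2\lambda s)=K_b^\lambda. \tag{20}$$

Consider the encoder $q^*$ with $q_1^*=(1+\cos2\pi x)/2$ and $q_2^*=1-q_1^*$. Its message probabilities are not constant in $\sigma$, because $\hat f(0)=1$ and $\hat f$ vanishes at infinity. Some test function for $q^*$ therefore has $\bar\gamma\ne0$. By scaling it, the first coordinate of $\mathcal C$ takes every real value.

The function $\Phi(s)=\sup\{v:(s,v)\in\mathcal C\}$ is concave and at most $K_b^0$. It is thus finite on $\mathbb R$ and has a supergradient at zero, which we write as $-2\lambda$. By (20),
$$K_b\le K_b^\lambda=\sup_s\big(\Phi(s)+2\lambda s\big)=\Phi(0).$$
Hence some design has a test function with $\bar\gamma_h=0$ and $2\bar\alpha_h-\bar\beta_h>K_b/(1+\varepsilon)$.

Append $q^*$ with a small weight, rescale the other weights, and set $h=0$ on $q^*$. Both properties persist. Finally, choose $h^*$ supported on $q^*$ with $\bar\gamma_{h^*}=1$. ∎

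### D.3 Proof of Lemma 3.5

Norms here are $L^2$ norms of random variables. Put $s=\sigma/\Lambda$, $A=s^{-1/2}$ and $B=s^{-1/4}$. Let $\xi=\psi_\lambda(Z)$, and let $\xi_B$ be its projection onto $[-B,B]$. Conditional expectation is a contraction, so for any message $Y$,
$$\Big|\,\|\mathbb E[\xi\mid Y]\|^2-\|\mathbb E[\xi_B\mid Y]\|^2\Big|\le2\|\xi\|\,\|\xi-\xi_B\|. \tag{21}$$

Suppose $|\mu|\le\Lambda-A\sigma$. The outputs $Y$ of $q$ and $Y'$ of $q^\Lambda$ can be coupled to agree whenever $|Z|<A$. By Chebyshev's inequality, they differ with probability at most $A^{-2}$.

Let $\varphi(y)=\mathbb E[\xi_B\mid Y=y]$, taken to be zero on labels of probability zero. Then $|\varphi|\le B$, and
$$\|\mathbb E[\xi_B\mid Y']\|^2\ge\|\xi_B\|^2-\|\xi_B-\varphi(Y')\|^2\ge\|\mathbb E[\xi_B\mid Y]\|^2-4B^2A^{-2}.$$

The remaining values of $\mu$ form a fraction at most $As$ of $[-\Lambda,\Lambda]$, and for them $I_q^\lambda\le\|\xi\|^2$. Applying (21) to both $Y$ and $Y'$ proves the inequality with
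$$\Delta(s)=(\|\xi\|^2+4)\sqrt s+4\|\xi\|\,\big\|\xi\,\mathbf 1_{|\xi|>s^{-1/4}}\big\| .$$
This function is nondecreasing and tends to zero with $s$. If $\mathbb E|\xi|^{2+\nu}<\infty$ for some $\nu>0$, its last term is $O(s^{\nu/8})$, so $\int_0^1\Delta(s)\,ds/s<\infty$. ∎
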